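# A short proof of the maximal breakdown value of $L_1$ fits to two-way tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubert (1997) showed that under the loglinear independence model for an $(r,c)$ table, with contamination in the responses only, the $L_1$ estimator has breakdown value $\lceil \min(r,c)/2\rceil/(rc)$, and that no regression equivariant estimator does better. We derive this theorem from one linear identity and the triangle inequality. The proof needs no general breakdown criterion, does not depend on the positions of the outliers, and gives an explicit bound on the contaminated fit. We also give a complete proof of her corresponding result for the uniform association model with $r\ge3$ and $c\ge4$.

## Keywords

Breakdown value, least absolute deviations, two-way tables, independence model, uniform association model.

## 1 Introduction

Consider a table of positive counts $n_{ij}$ with $r\ge2$ rows and $c\ge2$ columns, and put $y_{ij}=\log n_{ij}$. The loglinear *independence* model approximates $y$ by an *additive* table, that is, one of the form

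$$f_{ij}=\mu+\alpha_i+\beta_j,\qquad \alpha_r=\beta_c=0. \tag{1}$$

Throughout we write

$$s=\min(r,c),\qquad \|f\|_1=\sum_{i,j}|f_{ij}|,\qquad \|f\|_\infty=\max_{i,j}|f_{ij}|.$$

The map from the parameter vector to the table $f$ is linear and injective, so one stays bounded exactly when the other does. We therefore identify an estimator $T$ with its fitted table $T(y)$. It is *regression equivariant* if $T(y+g)=T(y)+g$ for every table $g$ in the model. Its *breakdown value* $\varepsilon^*_{rc}(T,y)$ (Donoho and Huber 1983) is $m/(rc)$, where $m$ is the least integer for which $T(y')$ is unbounded as $y'$ ranges over the real tables that differ from $y$ in at most $m$ cells.

An *$L_1$ fit* to $y$ is a table $f$ in the model that minimizes $\|y-f\|_1$. When there are several, one may select among them equivariantly, or let the definition of breakdown range over all of them. The proofs below cover both conventions.

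The breakdown value of the $L_1$ estimator was found by Hubert (1997). For the upper bound she counts design points on hyperplanes and applies a theorem of Mili and Coakley (1996). For the lower bound she uses a criterion of He et al. (1990, Theorem 5.3), which must be checked for every set of contaminated cells. This calls for a family of disjoint rectangles adapted to that set, and for a further argument to make the resulting inequality strict. Terbeck and Davies (1998) obtain the optimality of $L_1$ from a finer theory, in which they characterize the unconditionally identifiable interaction patterns and show that $L_1$ identifies them.

We keep Hubert's rectangle identity, but attach all the rectangles to a single cell, the one where the fit is largest in absolute value. One fixed configuration then serves for every set of outliers, and neither the packing nor the strictness argument is needed. Section 2 proves the upper bound and Section 3 proves that $L_1$ attains it, which completes the main theorem. Section 4 is a supplement on ordered categories. No outside results are used.

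## 2 The upper bound for equivariant estimators

The upper bound follows from the usual splitting argument for equivariant estimators (see Rousseeuw and Leroy 1987, Müller 1995), applied to one row or column.

**Theorem 1** *Under model (1), every regression equivariant estimator $T$ satisfies, at every table $y$,*

$$\varepsilon^*_{rc}(T,y)\le\frac{\lceil s/2\rceil}{rc}. \tag{2}$$

**Proof:**

Let $h$ be the indicator of a row or column with $s$ cells. This table is additive. Write $h=h_1+h_2$, where $h_1$ and $h_2$ are indicators of at most $\lceil s/2\rceil$ cells each. For $t>0$ the contaminated tables $y+th_1$ and $y-th_2$ differ by $th$, and hence so do their fits. One of the two fits thus has an entry of absolute value at least $t/2$. Now let $t\to\infty$. $\square$

### Remarks

1. The bound holds a fortiori if the regressors may be contaminated too.
2. The set of all $L_1$ fits is translated by $th$ when the data are. So the proof applies to the $L_1$ estimator under either convention.

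## 3 The $L_1$ estimator attains the bound

We first show that no cell of an additive table carries more than a fraction $1/s$ of its $L_1$ norm.

**Lemma 1** *Every additive table $f$ satisfies $s\|f\|_\infty\le\|f\|_1$.*

**Proof:**

Permute the rows and columns so that $|f_{11}|=\|f\|_\infty$. Additivity gives $f_{11}=f_{1k}+f_{k1}-f_{kk}$ for $2\le k\le s$, so

$$s f_{11}=f_{11}+\sum_{k=2}^{s}\,(f_{1k}+f_{k1}-f_{kk}). \tag{3}$$

No cell occurs twice on the right (see Figure 1), so the right side is at most $\|f\|_1$ in absolute value. $\square$

$$\begin{array}{|c|c|c|c|c|}\hline
\ast&2&3&4&\phantom{0}\\\hline
2&2&&&\\\hline
3&&3&&\\\hline
4&&&4&\\\hline
\end{array}$$

Figure 1: The cells of identity (3) in a (4,5) table, labelled by $k$

**Theorem 2** *Under model (1), let $y'$ differ from $y$ in at most $m<s/2$ cells. Then every $L_1$ fit $f$ to $y'$ satisfies*

$$\|f\|_\infty\le\frac{2\|y\|_1}{s-2m}. \tag{4}$$

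*Consequently the $L_1$ estimator has, at every table $y$, the breakdown value*

$$\varepsilon^*_{rc}=\frac{\lceil s/2\rceil}{rc}=\frac1{rc}\left\lfloor\frac{\min(r,c)+1}{2}\right\rfloor, \tag{5}$$

*the largest possible for a regression equivariant estimator.*

**Proof:**

The zero table is additive, so $\|y'-f\|_1\le\|y'\|_1$. In each cell the triangle inequality gives

$$|y'_{ij}-f_{ij}|\ \ge\ \big||y'_{ij}|-|f_{ij}|\big|\ =\ |y'_{ij}|+|f_{ij}|-2\min(|y'_{ij}|,|f_{ij}|).$$

The minimum is at most $|y_{ij}|$ in an unchanged cell, and at most $\|f\|_\infty$ in a changed one. Summing over the cells therefore yields

$$\|f\|_1\le 2\|y\|_1+2m\|f\|_\infty. \tag{6}$$

By Lemma 1 the left side is at least $s\|f\|_\infty$, which proves (4). Breakdown thus requires at least $\lceil s/2\rceil$ changed cells, and by Theorem 1 this many suffice. $\square$

### Remarks

1. Applying (4) to $y-g$ and $y'-g$, for any additive $g$, gives $\|f-g\|_\infty\le2\|y-g\|_1/(s-2m)$. Taking for $g$ an $L_1$ fit to $y$ bounds the displacement of the fit in terms of the original residuals. In particular, if $y$ is itself additive, it is the only $L_1$ fit to $y'$.
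2. The constant $s$ in Lemma 1 is sharp, as the table $h$ of Section 2 shows.

## 4 Extension to uniform association

For ordered categories, the *uniform association* model (Goodman 1979) adds to (1) a multiple of the product of the centered row and column numbers. After absorbing the centering into the row and column effects, its tables are those of the form

$$f_{ij}=a_i+b_j+\gamma\,ij. \tag{7}$$

They satisfy

$$f_{ij}-f_{ij'}-f_{i'j}+f_{i'j'}=\gamma\,(i'-i)(j'-j). \tag{8}$$

Hence $f$ determines $\gamma$, and the parameters are again bounded exactly when $f$ is. Hubert (1997) states the next theorem with an outline of proof, omitting the construction of the rectangles and the calculations for small tables. We prove it by adding to (3) one contrast that controls $\gamma$.

**Theorem 3** *Let $r\ge3$ and $c\ge4$. Under model (7) the $L_1$ estimator has breakdown value (5) at every table $y$, and no regression equivariant estimator has a larger one.*

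**Proof:**

The model contains the table $h$ of Section 2, so the proof of (2) is unchanged. Put $m=\lceil s/2\rceil-1$, so that $m\ge1$ and $2m+1\le s$. We will show that

$$2m\|f\|_\infty<\|f\|_1\quad\text{for every nonzero } f \text{ of the form (7)}. \tag{9}$$

By compactness of the unit sphere of the model, there is then a $\kappa>2m$ with $\kappa\|f\|_\infty\le\|f\|_1$ for all such $f$. Inequality (6) holds in any linear model, so we obtain (4) with $\kappa$ in place of $s$, and the theorem follows.

For $\gamma=0$, (9) follows from Lemma 1. Otherwise, by changing the sign of $f$ and reversing the columns as needed, assume that $f_{pq}=\|f\|_\infty$ for some cell $(p,q)$ and that $\gamma>0$. Choose a square block of $2m+1$ consecutive rows and columns containing $(p,q)$. Reversing both rows and columns preserves $\gamma$, so we may assume that $(p,q)$ lies on or above the antidiagonal of the block.

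Let the other rows of the block be $p+x_1<\dots<p+x_{2m}$, and the other columns $q+z_1<\dots<q+z_{2m}$. Put $x_0=z_0=0$ and $F_{kl}=f_{p+x_k,\,q+z_l}$. By (8), the analogue of (3) is

$$2mF_{00}-\gamma S=F_{00}+\sum_{k=1}^{2m-1}(F_{0k}+F_{k0}-F_{kk}),\qquad S=\sum_{k=1}^{2m-1}x_kz_k.$$

Let $\sigma_k=-1$ for $1\le k\le m$ and $\sigma_k=1$ for $m<k\le2m$. These signs sum to zero, so

$$\gamma D=\sum_{k,l=1}^{2m}\sigma_k\sigma_lF_{kl},\qquad D=\Big(\sum_{k=1}^{2m}\sigma_kx_k\Big)\Big(\sum_{l=1}^{2m}\sigma_lz_l\Big).$$

When we add the two identities, the terms $F_{kk}$ with $1\le k<2m$ cancel and every remaining cell occurs once. Thus

$$2mF_{00}+\gamma(D-S)=F_{00}+\sum_{k=1}^{2m-1}(F_{0k}+F_{k0})+F_{2m,2m}+\sum_{\substack{k,l=1\\k\ne l}}^{2m}\sigma_k\sigma_lF_{kl}\ \le\ \|f\|_1. \tag{10}$$

We now compare $D$ and $S$. Since $x_{k+m}-x_k\ge m$ and $z_{k+m}-z_k\ge m$ for $1\le k\le m$, we have $D\ge m^4$. If $(p,q)$ is an end of the antidiagonal, all the products in $S$ are negative. Otherwise $(p,q)$ is in neither the last row nor the last column of the block. Then $\{0,x_1,\dots,x_{2m-1}\}$ is a set of consecutive integers, so the $k$th smallest of $|x_1|,\dots,|x_{2m-1}|$ is at most $k$, and likewise for $z$. Using $x_kz_k\le(x_k^2+z_k^2)/2$, we find in either case

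$$S\le\sum_{k=1}^{2m-1}k^2=\frac{m(2m-1)(4m-1)}{3}.$$

This bound equals $1$ for $m=1$, equals $14<2^4$ for $m=2$, and is less than $8m^3/3<m^4$ for $m\ge3$. So $D>S$, and (10) gives (9), unless $m=D=S=1$.

In that remaining case (10) reads

$$2F_{00}=F_{00}+F_{01}+F_{10}+F_{22}-F_{12}-F_{21}\le\|f\|_1 .$$

Suppose that equality holds. Then $F_{12}\le0\le F_{22}$, and $f$ vanishes outside these six cells. In particular $F_{02}=0$, and $f$ vanishes on a column $j_0$ outside the block, which exists because $c\ge4$. By (8),

$$F_{k2}=\gamma\,x_k\,(q+z_2-j_0),\qquad k=1,2.$$

But $D=1$ forces $x_2-x_1=1$, so the nonzero integers $x_1$ and $x_2$ have the same sign. Hence $F_{12}F_{22}>0$, a contradiction. This proves (9). $\square$

### Remark

The fourth column was needed only in the last step. Without it (9) fails: the $(3,3)$ table with rows $(3,1,0)$, $(1,0,0)$ and $(0,0,1)$ has the form (7) with $\gamma=1$, and satisfies $\|f\|_1=2\|f\|_\infty$. Up to scale, this is the example given by Hubert (1997).

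### Further sources of the ideas in Section 3

The triangle inequality computation behind (6) is standard. See He et al. (1990, Lemma 5.2), and Lemma 3.3 of

Flores, S., and Briceño-Arias, L.M. (2014), Regularization of $\ell_1$ minimization for dealing with outliers and noise in statistics and signal recovery, arXiv:1310.7637.

Bounding the largest value by the $L_1$ norm, in order to show that an $L_1$ fit resists sparse errors, is the mechanism of Logan's phenomenon for band-limited signals. See

Donoho, D.L., and Stark, P.B. (1989), Uncertainty principles and signal recovery, *SIAM J. Appl. Math.* **49**, 906-931.

Linear relations that share exactly one coordinate, as in (3), are known in coding theory as orthogonal parity checks. See

Massey, J.L. (1963), *Threshold Decoding*, (MIT Press, Cambridge).
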